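\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}

\begin{document}
\title{Attractive-repulsive interaction with time delay: unconditional flocking beyond the fat tail condition in the normalized Cucker-Smale model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Hegselmann-Krause and Cucker-Smale type models with normalized weights, unit coupling strength and a constant time delay $\tau$, in which the agents attract or repel each other according to a common, prescribed schedule. We show that repulsion can produce flocking where attraction alone cannot. For every $\tau>1$ there is $\beta^*(\tau)>1$ such that, for influence functions decaying regularly like $r^{-\beta}$ with $1<\beta<\beta^*(\tau)$, a single schedule yields asymptotic flocking for all initial data, all numbers of agents, all dimensions and all connected undirected graphs. If $\tau$ exceeds an absolute constant, one can take $\beta^*(\tau)=2$, twice the classical critical exponent. If $\tau<1$, or if the total time of repulsion is finite, no schedule has this property for any $\beta>1$. The same threshold appears for the first order model on fixed undirected networks with spectral gap at least $\eta$: the best consensus time is of order $\eta^{-1/2}$ if $\tau>1$, and at least of order $\eta^{-1}$ if $\tau<1$.
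\end{abstract}

\section{Introduction}
Systems of interacting agents describe the formation of opinions, the motion of animal groups and the coordination of vehicles. Two of the best known are the Hegselmann-Krause model \cite{HK} and the Cucker-Smale model \cite{CS}. For the latter, the central question is whether flocking is \emph{unconditional}, that is, whether it occurs for all initial data. For a nonincreasing influence function $\psi$, this happens exactly under the fat tail condition $\int^\infty\psi=\infty$ (see \cite{CS,HL}). If $\psi(r)$ decays like $r^{-\beta}$, the condition reads $\beta\le1$.

This condition, or a stronger one, is also assumed in the unconditional flocking results for normalized weights \cite{MT,CH}, time delays \cite{LW,CH,PT,H,RC} and communication failures \cite{BF,CCP}. To go beyond it, one adds a new term to the equations, such as a control force \cite{CFPT} or a memory term that does not weaken with the distance \cite{PW}.

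Continelli and Pignotti \cite{CP} introduced a further scenario, in which the whole interaction is multiplied by a function $\alpha(t)\in\{-1,1\}$. Their consensus and flocking results require the repulsive intervals to have finite total length, and their flocking result requires a fat tail. Repulsion is treated there as a disturbance that attraction has to overcome, as delay is in the works above.

The aim of this paper is to show that these two disturbances, acting together, allow one to go beyond the fat tail condition. We consider the normalized model with a delay $\tau$, and we only choose the times at which $\alpha$ changes sign. For every $\tau>1$, one choice gives unconditional flocking for some integrable tails, and for large $\tau$ every exponent $1<\beta<2$ is allowed. The choice does not depend on the initial data or on the size of the group. Both ingredients are necessary: the result is false if $\tau<1$, and it is false if the repulsive intervals have finite total length. To our knowledge, unconditional flocking with an integrable tail has not been obtained before by a bounded, state-independent modulation of the coupling.

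The mechanism is as follows. The acceleration $w$ of a tight, almost isolated group satisfies $w(t)=-\alpha(t)\int_{t-\tau}^tw(s)\,ds$, up to the weak influence of distant agents. If $\tau>1$, repulsion amplifies this influence exponentially, and a short attractive interval gives it the right sign. One has to do this simultaneously on all scales, without destroying the groups that have already formed.

We borrow ideas from numerical analysis: Chebyshev step sizes \cite{Y}, nested extrapolation and damping steps \cite{GK}, and momentum \cite{Ne,MGS}. Delayed terms have been added to linear consensus protocols in order to accelerate them \cite{De,MK}. Here no term is added, and the accelerated schemes are realized through the sign alone. Acceleration on time-varying networks is known when the network changes slowly \cite{Dv}. In our case the network is moved by the solution itself, and controlling its variation is the main part of the proof.

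The paper is organized as follows. In Section 2, we state the result for the first order model. In Section 3, we collect some preliminary results and construct the basic amplifying cycle. In Section 4, we prove the consensus result.

In Section 5, we introduce the Cucker-Smale model and state our main theorem and its converse. In Sections 6 and 7, we align a bounded set of initial data, first for any $\tau>1$ and then for large delays. Finally, in Section 8, we prove the flocking results.

\section{The Hegselmann-Krause model with attractive-repulsive interaction and time delay}
Let $N\ge2$. A \emph{network} is a symmetric matrix of weights $\psi_{ij}\ge0$ whose graph is connected. We set $m_i:=\sum_j\psi_{ij}$, $a_{ij}:=\psi_{ij}/m_i$, $A:=(a_{ij})$ and $L:=I-A$. On $(\R^d)^N$ we use the scalar product $\langle u,w\rangle:=\sum_im_i\,u_i\cdot w_i$ and its norm $\|\cdot\|$, and we denote by $\bar u$ the weighted mean of $u$. The operator $L$ is self-adjoint and its spectrum lies in $[0,2]$. Its smallest positive eigenvalue is the \emph{spectral gap}.

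For $\tau\ge0$, the opinions $x_i(t)\in\R^d$ on a fixed network evolve by
\begin{equation}\label{hk}
\frac{d}{dt}x_i(t)=\alpha(t)\sum_{j=1}^Na_{ij}\big(x_j(t-\tau)-x_i(t)\big),\qquad t>0,
\end{equation}
with continuous data on $[-\tau,0]$. We call $\alpha$ \emph{admissible} if it is measurable and $|\alpha|\le1$. We call it a \emph{switching function} if, as in \cite{CP},
\[
\alpha=1\ \text{ on }(t_{2n},t_{2n+1}),\qquad \alpha=-1\ \text{ on }[t_{2n+1},t_{2n+2}],
\]
for some sequence $0=t_0<t_1<\dots$ tending to infinity.

\begin{defn}
The \emph{consensus time} $H(\eta)$ is the infimum of the times $t$ for which there is a switching function such that $\|x(t)-\bar x^0\|\le\frac12\|x^0-\bar x^0\|$ for all networks with spectral gap at least $\eta$ and all initial data $x^0$ that are constant in time.
\end{defn}

\begin{thm}\label{cons}
The following holds for all sufficiently small $\eta>0$, with constants $c,C>0$ depending only on $\tau$.
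\begin{enumerate}
\item[(i)] If $\tau>1$, then $c\eta^{-1/2}\le H(\eta)\le C\eta^{-1/2}$. Moreover, there is a periodic switching function for which every solution to \eqref{hk}, on every network with gap at least $\eta$, satisfies $\max_{i,j}|x_i(t)-x_j(t)|=O(e^{-c\sqrt\eta\,t})$ as $t\to\infty$.
\item[(ii)] If $\tau<1$, then $H(\eta)\ge c/\eta$. The same bound holds for every $\tau$ if switching functions are replaced by nonnegative admissible functions.
\end{enumerate}
\end{thm}

\section{Preliminaries}
Along an eigenvector of $L$ with eigenvalue $\lambda$, system \eqref{hk} becomes
\begin{equation}\label{mode}
y'(t)=\alpha(t)\big((1-\lambda)y(t-\tau)-y(t)\big).
\end{equation}
For $\lambda\in[0,2]$, solutions grow at most by a factor $e^{2\ell}$ in a time $\ell$. Let $y(t;\lambda)$ be the solution equal to $1$ on $[-\tau,0]$. Then $u=y-1$ solves
\begin{equation}\label{forced}
u'(t)=\alpha(t)\big(u(t-\tau)-u(t)+f(t)\big),\qquad u=0\ \text{ on }[-\tau,0],
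\end{equation}
with $f(t)=-\lambda y(t-\tau)$. We begin with two cases in which $f$ cannot be amplified. We write $\alpha^-:=\max\{-\alpha,0\}$.

\begin{lem}\label{noamp}
Let $\alpha$ be admissible and let $u$ solve \eqref{forced}, where $|f|\le\varphi$ on $[0,t]$ and $\varphi$ is nonincreasing. If $\tau<1$, or if $\int_0^\infty\alpha^-<\infty$, then
\[
|u(t)|\le C\Big(\varphi(0)+\int_0^t\varphi(s)\,ds\Big).
\]
The constant depends only on $\tau$ in the first case, and on $\tau$ and $\int_0^\infty\alpha^-$ in the second.
\end{lem}
\begin{proof}
We have $|u'(s)|\le\int_{s-\tau}^s|u'|+\varphi(s)$. Hence $(1-\tau)\int_0^t|u'|\le\int_0^t\varphi$, which settles the case $\tau<1$.

Now let $\tau\ge1$, and set $U_n:=\max_{s\le n\tau}|u(s)|$ and $c_n:=U_n+\varphi(n\tau)$. On $I_n=[n\tau,(n+1)\tau]\cap[0,t]$ we have $|u(s-\tau)+f(s)|\le c_n$. So $W:=\max\{|u|,c_n\}$ satisfies $W'\le2\alpha^-W$ almost everywhere in $I_n$, and $|u|\le c_n\exp(2\int_{I_n}\alpha^-)$ there. By induction, $|u(t)|\le\exp(2\int_0^\infty\alpha^-)\sum_{n\tau\le t}\varphi(n\tau)$, and the claim follows.
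\end{proof}

The next lemma, a standard relaxation argument, lets us work with admissible functions in place of switching functions.

\begin{lem}\label{bang}
Consider, on $[0,\ell]$, systems of the form
\[
x'=v,\qquad v'(t)=\alpha(t)\big(A(x(t-\tau))v(t-\tau)-v(t)\big).
\]
Assume that the matrix function $A(\cdot)$, the initial velocity, and the Lipschitz constants of $A(\cdot)$ and of the initial data are all bounded by $M$. For every admissible $\alpha$ and $\varepsilon>0$, there is a switching function, depending only on $\alpha,\varepsilon,\ell,M$, for which all these solutions change by at most $\varepsilon$ on $[0,\ell]$.
\end{lem}
\begin{proof}
Divide $[0,\ell]$ into short cells, and split each cell into an attractive and a repulsive part in suitable proportions. For any $\delta>0$, this gives a switching function $\tilde\alpha$ with $\sup_t|\int_0^t(\alpha-\tilde\alpha)|\le\delta$. Along the solution for $\alpha$, the function $J(t)=A(x(t-\tau))v(t-\tau)-v(t)$ is bounded and Lipschitz, with constants depending only on $\ell,M$. Integrating by parts, $\int_0^t(\alpha-\tilde\alpha)J=O(\delta)$. By Gronwall's inequality, the two solutions differ by $O(\delta)$.
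\end{proof}

\begin{defn}
A \emph{cycle} of length $\ell$ is an admissible function on $[0,\ell]$ that vanishes on $[\ell-\tau,\ell]$. Its \emph{multiplier} is $F(\lambda):=y(\ell;\lambda)$.
\end{defn}

At the end of a cycle the history of the solution is constant. Therefore multipliers multiply when cycles are concatenated. For $\tau>1$, the \emph{elementary cycle} consists of $\alpha=1$ for a time $\ln2$ followed by $\alpha=0$ for a time $\tau$. Its multiplier is $1-\lambda/2$, which lies in $[0,e^{-\lambda/2}]$ for $\lambda\in[0,2]$.

The following result says that a mode of frequency $\nu$ can be removed in a time of order $\ln(1/\nu)$, instead of $1/\nu$.

\begin{prop}\label{kick}
Let $\tau>1$. There are $\nu_0\in(0,\frac12]$ and $C>0$ such that, for every $\nu\in(0,\nu_0]$, some cycle of length at most $C\ln(1/\nu)$ has a multiplier satisfying
\[
|F(\lambda)|\le|1-\lambda/\nu|,\qquad\forall\lambda\in[0,2].
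\]
\end{prop}
\begin{proof}
Since $\tau>1$, there is $\kappa>0$ with $\int_0^\tau e^{-\kappa s}ds=1$, that is, $\kappa=1-e^{-\kappa\tau}$. Define
\[
P[W](t):=\int_{t-\tau}^te^{\kappa(t-\tau-s)}\big(W(t)-W(s)\big)ds.
\]
The kernel has integral $1$, and differentiation gives
\begin{equation}\label{P}
P[W]'(t)=\kappa P[W](t)+W'(t)-W(t)+W(t-\tau).
\end{equation}

\emph{Step 1: an upper bound.} Let $u$ solve \eqref{forced}, with $\alpha$ admissible and $f$ possibly complex. Put $W(t)=\int_0^t|u'|$ for $t\ge0$ and $W=0$ for $t\le0$. Then $W'(t)\le W(t)-W(t-\tau)+|f(t)|$. By \eqref{P} and the monotonicity of $W$,
\[
c\big(W(t)-W(t-\tau/2)\big)\le P[W](t)\le\int_0^te^{\kappa(t-s)}|f(s)|ds.
\]
Summing this inequality over the times $t-j\tau/2$, $j\ge0$, we get
\begin{equation}\label{duh}
|u(t)|\le C\int_0^te^{\kappa(t-s)}|f(s)|ds.
\end{equation}

\emph{Step 2: the bound is attained with a positive sign.} Let $g$ solve \eqref{forced} with $f\equiv1$. If $\alpha=-1$ for $t\ge t_*$, then $g(t)-t/(\tau-1)$ solves $z'(t)=z(t)-z(t-\tau)$ for $t\ge t_*$. The characteristic roots $\xi$ of this equation are $0$ and the solutions of $\int_0^\tau e^{-\xi s}ds=1$. Thus $\kappa$ is a simple root and all other roots have smaller real part. By the spectral decomposition for linear delay equations \cite[Chapter 7]{HV},
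\[
g(t)=(c_*+o(1))e^{\kappa t}\quad\text{as }t\to\infty.
\]
By \eqref{P}, $P[g]'=\kappa P[g]-1$ for $t\ge t_*$. Since $P[e^{\kappa\,\cdot}]>0$, the constant $c_*$ has the sign of $P[g](t_*)-1/\kappa$.

Take $\alpha=-1$ on $[0,\ell_1]$. Since $P[g](0)=0$, in this phase $g(t)=-(c_1+o(1))e^{\kappa t}$ with $c_1>0$. Next, take $\alpha=0$ for a time $\tau-h$ and $\alpha=1$ for a time $h$, where $h=1/3$. For $s\in[0,h]$, the function $U(s)=g(\ell_1+\tau-h+s)-g(\ell_1)$ solves
\[
U'(s)=-U(s)+1+g(\ell_1-h+s)-g(\ell_1),\qquad U(0)=0.
\]
Hence $U=c_1e^{\kappa\ell_1}(U_0+o(1))$ uniformly as $\ell_1\to\infty$, where $U_0'=-U_0+1-e^{\kappa(s-h)}$ and $U_0(0)=0$. As $e^sU_0(s)$ is strictly increasing, we have $U_0(h)>0$ and $0\le U_0\le e^hU_0(h)$. Consequently,
\[
P[g](\ell_1+\tau)\ge c_1e^{\kappa\ell_1}\big((1-he^h)U_0(h)+o(1)\big).
\]
Since $he^h<1$, we can fix $\ell_1$ so that this exceeds $1/\kappa$. We then take $\alpha=-1$ for $t\ge\ell_1+\tau$, and obtain $g(t)=(c_2+o(1))e^{\kappa t}$ with $c_2>0$.

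\emph{Step 3: the cycle.} Stop this function $\alpha$ at a large time $\ell$ and append $\alpha=0$ for a time $\tau$. The multiplier $F_\ell(\lambda)=y(\ell;\lambda)$ is a polynomial in $\lambda$. Apply \eqref{duh} and Gronwall's inequality to $u=y-1$, for which $f=-\lambda(1+u(\cdot-\tau))$. Then apply \eqref{duh} to $u+\lambda g$, for which $f=-\lambda u(\cdot-\tau)$. For all complex $\lambda$, this gives
\begin{equation}\label{exp}
|F_\ell(\lambda)-1|\le C|\lambda|e^{(\kappa+C|\lambda|)\ell},\qquad
|F_\ell(\lambda)-1+\lambda g(\ell)|\le C|\lambda|^2\ell e^{(\kappa+C|\lambda|)\ell}.
\end{equation}
Define $\ell_\pm$ by $c_2\nu e^{\kappa\ell_\pm}=2^{\pm1}$. As $\nu\to0$, we have $F_{\ell_-}(\nu)\to\frac12$ and $F_{\ell_+}(\nu)\to-1$. So, for small $\nu$, there is $\ell\in(\ell_-,\ell_+)$ with $F_\ell(\nu)=0$.

Let $\Phi(\lambda)=F_\ell(\lambda)/(1-\lambda/\nu)$, a polynomial with $\Phi(0)=1$. Since $e^{\kappa\ell}\le C/\nu$ and $1/\ell\ge2\nu$, the first bound in \eqref{exp} gives $|\Phi(\lambda)|\le Ce^{C\ell|\lambda|}$ for $|\lambda|\ge1/\ell$. By the Schwarz lemma, $|\Phi(\lambda)|\le1+C\ell|\lambda|$ for $|\lambda|\le1/\ell$. Therefore $|\Phi(\lambda)|\le e^{C'\ell|\lambda|}$ everywhere. It remains to append $\lceil2C'\ell\rceil$ elementary cycles.
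\end{proof}

\section{Proof of Theorem \ref{cons}}
\begin{proof}[Proof of Theorem \ref{cons}]
Let $\tau>1$ and $\eta\le\nu_0/2$. Let
\[
\Pi(\lambda)=\prod_{j=1}^n\Big(1-\frac\lambda{\nu_j}\Big),\qquad \nu_j=\eta+(\nu_0-\eta)\sin^2\frac{(2j-1)\pi}{4n},
\]
be the normalized Chebyshev polynomial of $[\eta,\nu_0]$. For a suitable $n\le C\eta^{-1/2}$, we have $|\Pi|\le1/4$ on this interval. Since $\nu_j\ge c(j/n)^2$, we have $\sum_j\ln(2/\nu_j)\le Cn$. Thus the cycles of Proposition \ref{kick} for $\nu_1,\dots,\nu_n$ have total length at most $Cn$, and $|\Pi|\le e^{Cn}$ on $[\nu_0,2]$. Appending $O(n)$ elementary cycles, we obtain a cycle of length at most $C\eta^{-1/2}$ with $|F|\le1/4$ on $[\eta,2]$. Lemma \ref{bang}, with $A=1-\lambda$, gives the upper bound on $H(\eta)$.

For the periodic switching function, precede this cycle by $\alpha=1$ for a time $\tau$ and $\alpha=0$ for a time $\tau$. The first interval turns a history bounded by $1$ into a $2$-Lipschitz history bounded by $1$. Apply Lemma \ref{bang} to the remaining part. Then each period halves the supremum norm of the history in \eqref{mode}, for every $\lambda\in[\eta,2]$. This proves the exponential decay.

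For the lower bounds, take two pairs of agents, with weight $1-\lambda/2$ inside each pair and weights $\lambda/4$ between the pairs. The positive eigenvalues of $L$ are $\lambda$ and $2-\lambda/2$. So any time $t$ in the definition of $H(\eta)$ satisfies $|y(t;\lambda)|\le1/2$ on $[\eta,2]$.

If $\tau>1$, then $y(t;\cdot)$ is a polynomial of degree at most $n=\lceil t/\tau\rceil$, with $y(t;0)=1$. The extremal property of Chebyshev polynomials gives $1\le\frac12e^{Cn\sqrt\eta}$, which completes (i). In the cases of (ii), apply Lemma \ref{noamp} to $u=y(\cdot;\eta)-1$, up to the first time at which $|u|=1/2$. We may take $\varphi=3\eta/2$, and we get $1/2\le C\eta(1+t)$.
\end{proof}

\section{The Cucker-Smale model with attractive-repulsive interaction and time delay}
Let $(\chi_{ij})$ be a symmetric matrix with entries in $\{0,1\}$ whose graph is connected. Loops are allowed but not required. Each configuration $x\in(\R^d)^N$ defines the network
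\[
\psi_{ij}(x)=\chi_{ij}\,\psi(|x_i-x_j|),\qquad a_{ij}(x)=\frac{\psi_{ij}(x)}{\sum_l\psi_{il}(x)}.
\]
We consider the system
\begin{equation}\label{cs}
\begin{cases}
\dfrac{d}{dt}x_i(t)=v_i(t),\\[2mm]
\dfrac{d}{dt}v_i(t)=\alpha(t)\displaystyle\sum_{j=1}^Na_{ij}(x(t-\tau))\big(v_j(t-\tau)-v_i(t)\big),
\end{cases}
\end{equation}
with continuous data on $[-\tau,0]$. For $\alpha\equiv1$ and $\chi_{ij}\equiv1$, this is the delayed Motsch-Tadmor model of \cite{LW}. Taking $\chi_{ii}=0$ removes the self-delayed term, as in \cite{CH,PT}. As in \cite{LW,PT}, and unlike \cite{CH}, the distances are measured at equal times.

We assume that $\psi\in C^1([0,\infty))$ and that, for some $\Lambda\ge1$,
\begin{equation}\label{psi}
\frac{\Lambda^{-1}}{(1+r)^{\beta}}\le\psi(r)\le\frac{\Lambda}{(1+r)^{\beta}},\qquad|\psi'(r)|\le\frac{\Lambda\psi(r)}{1+r},\qquad\forall r\ge0.
\end{equation}
This includes the classical function $\psi(r)=(1+r^2)^{-\beta/2}$. The map $x\mapsto A(x)$ is globally Lipschitz, so solutions are unique and global. Set
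\[
d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|.
\]

\begin{defn}
A solution to \eqref{cs} exhibits \emph{asymptotic flocking} if $\sup_{t\ge0}d_X(t)<\infty$ and $\lim_{t\to\infty}d_V(t)=0$.
\end{defn}

Our main result is the following.

\begin{thm}\label{flock}
There are an absolute constant $\tau_0>1$ and exponents $\beta^*(\tau)\in(1,2]$, defined for all $\tau>1$, with $\beta^*(\tau)=2$ for $\tau\ge\tau_0$, such that the following holds. Let $\tau>1$ and $1<\beta<\beta^*(\tau)$. Then there is a switching function $\alpha$, depending only on $\tau$ and $\beta$, such that every solution to \eqref{cs} exhibits asymptotic flocking, for every $N\ge2$, every $d\ge1$, every connected graph $(\chi_{ij})$ and every $\psi$ satisfying \eqref{psi}.
\end{thm}

Neither the delay nor the repulsion can be dispensed with.

\begin{thm}\label{noflock}
Let $\psi$ satisfy \eqref{psi} with $\beta>1$. Let $N\ge4$ and let the graph be complete, with all loops or with none. Let $\alpha$ be admissible. If $0\le\tau<1$, or if $\int_0^\infty\alpha^-<\infty$, then \eqref{cs} has a solution with $d_V(t)\ge1/2$ for all $t\ge0$.
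\end{thm}

\begin{oss}
If the interaction is multiplied by a coupling strength $K$, the threshold becomes $K\tau=1$. The normalization of the weights is essential. Without it, the acceleration of two distant agents is bounded by a multiple of $\psi$, and for $\beta>1$ they can escape whatever admissible $\alpha$ is used.
\end{oss}

\begin{oss}
We do not claim that $\beta^*(\tau)$ is optimal, and we do not compute $\tau_0$. The cases $\tau=1$ and $\beta\ge2$ are left open, apart from what Theorem \ref{noflock} gives. Our switching function alternates long attractive intervals with phases of very fast switching, and no rate of flocking is asserted.
\end{oss}

\section{Alignment of a bounded set of initial data}
In this section and in the next one, $1<\beta<2$ and $N,d,\Lambda\le k$ for a fixed integer $k$. The core of the proof is the following result.

\begin{prop}\label{stage}
There are $\tau_0$ and $\beta^*(\tau)$ as in Theorem \ref{flock} with the following property. Let $\tau>1$, $1<\beta<\beta^*(\tau)$, $\vartheta=(\beta^*(\tau)-\beta)/4$ and $V>0$. For all sufficiently large $T$, there is an admissible function on $[0,2T]$ such that every solution to \eqref{cs} with $N,d,\Lambda\le k$, $d_X(0)\le T^{1-\beta/2}$ and $d_V(0)\le V$ satisfies:
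\begin{enumerate}
\item[(a)] $d_V(t)\le T^2d_V(0)$ for all $t\in[0,2T]$;
\item[(b)] the velocities are constant on $[2T-\tau,2T]$, and $d_V(2T)\le\exp(-T^\vartheta)$.
\end{enumerate}
\end{prop}

From now on, $c$ and $C$ may depend on $\tau,\beta,k,V$, but not on $T$. The symbol $o(1)$ refers to $T\to\infty$, uniformly over the solutions considered.

Given a configuration $x$, we use the notation of Section 2 for the network $\psi_{ij}(x)$, and we put $r_{ij}:=1+|x_i-x_j|$. For an edge $e=\{i,j\}$, $i\ne j$, we write $r_e$, $\psi_e$ and $|u_e|:=|u_i-u_j|$. Set
\[
\E(u):=\langle u,Lu\rangle=\sum_e\psi_e|u_e|^2,\qquad\rho(u):=\max_e\frac{|u_e|}{r_e}.
\]
Note that $\|Lu\|^2\le2\E(u)\le4\|u\|^2$. The quantity $\rho(v)$ bounds the rate of change of every $\ln r_e$.

\begin{lem}\label{static}
Assume that $r_{ij}\le R$ for all $i,j$. Then, for all $u\in(\R^d)^N$:
\begin{enumerate}
\item[(i)] $\max_{i,j}|u_i-u_j|\le CR^{\beta/2}\E(u)^{1/2}$, and the spectral gap is at least $cR^{-\beta}$.
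\item[(ii)] $\psi_e|u_e|\le C\|Lu\|$ for every edge. Consequently,
\begin{equation}\label{rho}
\frac{|u_e|}{r_e}\le C\min\big\{r_e^{\beta/2-1}\E(u)^{1/2},\ r_e^{\beta-1}\|Lu\|\big\},\qquad\rho(u)\le C\E(u)^{1/2}.
\end{equation}
\item[(iii)] If a configuration $x'$ satisfies $\max_e|\ln(r_e'/r_e)|\le\delta\le1$, then $\psi_{ij}$, $m_i$ and $a_{ij}$ change by factors $e^{O(\delta)}$, and $\|(A(x')-A(x))u\|\le C\delta\,\E(u)^{1/2}$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), join $i$ to $j$ by a path and use $\psi_e\ge cR^{-\beta}$. The bound on the gap follows from $\|u-\bar u\|\le C\max_{i,j}|u_i-u_j|$.

For (ii), we may argue coordinate by coordinate. Let $u_i>u_j$ and $S=\{l:u_l\ge u_i\}$. Then
\[
\psi_{ij}(u_i-u_j)\le\sum_{l\in S,\,l'\notin S}\psi_{ll'}(u_l-u_{l'})=\sum_{l\in S}m_l(Lu)_l\le C\|Lu\|.
\]
Together with $\psi_e|u_e|^2\le\E(u)$ and \eqref{psi}, this gives \eqref{rho}.

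The first claim in (iii) follows from the bound on $\psi'$. Since both matrices are stochastic,
\[
\big|\big((A(x')-A(x))u\big)_i\big|\le C\delta\sum_ja_{ij}|u_j-u_i|,
\]
and we conclude by Jensen's inequality.
\end{proof}

Both constructions begin with $\alpha=0$ on $[0,T]$. The agents then move freely, so at time $T$ we have $r_{ij}\le(V+1)T$ and $|v_i-v_j|\le(r_{ij}+T^{1-\beta/2})/T$. Since $\beta<2$, the energy $E_0:=\E(v(T))$, computed in the configuration $x(T)$, satisfies
\begin{equation}\label{E0}
E_0\le CT^{-2}\sum_e\big(r_e^{2-\beta}+T^{2-\beta}\big)\le CT^{-\beta},\qquad E_0\le Cd_V(0)^2.
\end{equation}
We fix $R:=(V+2)T$. The bound $r_{ij}\le R$ persists as long as $\int_T^td_V=o(T)$.

\begin{proof}[Proof of Proposition \ref{stage} for any $\tau>1$, with some $\beta^*(\tau)>1$]
\emph{Step 1: nested cycles.} Let $G_j=4^jG_0$, where $G_0=\lceil1/\nu_0\rceil$. Let $\mathcal K_j$ be the cycle of Proposition \ref{kick} for $\nu=1/G_j$. Let $\mathcal C_0$ consist of $2G_0$ elementary cycles, and define by concatenation
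\[
\mathcal C_{j+1}=\mathcal C_j\,\mathcal C_j\,\mathcal K_j\,\mathcal C_j.
\]
The lengths satisfy $n_{j+1}\le3n_j+C(j+1)$. Also, $|1-s|(1+4s)\le(1+s)^3$ for $s\ge0$. By induction, the length and the multiplier of $\mathcal C_j$ satisfy
\begin{equation}\label{nest}
n_j\le C3^j\le CG_j^{4/5},\qquad|F_j(\lambda)|\le\frac1{1+G_j\lambda}\quad\text{on }[0,2].
\end{equation}

View $\mathcal C_j$ as a string of blocks $\mathcal C_0,\mathcal K_0,\dots,\mathcal K_{j-1}$, each of length at most $C(\tau)\ln G_j$. Since $|1-s|\le1+s$, induction shows that the product of the multipliers over any initial or final segment of the string has modulus at most $1$. A segment of $\mathcal C_{j+1}$ either lies in one copy of $\mathcal C_j$, or consists of such segments of $\mathcal C_j$ and at most one $\mathcal K_j$. So the product over any segment of $\mathcal C_j$ has modulus at most $2G_j$.

A solution of \eqref{mode} that starts inside a block has constant history at the end of the next block. Hence, during $\mathcal C_j$, the fundamental solution of \eqref{mode} is bounded by a power of $G_j$ that depends only on $\tau$.

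Write $G=G_j$, $n=n_j$ and $F=F_j$. The letter $B$ will denote quantities of the form $CG^q$, where $q\ge1$ depends only on $\tau$ and may change finitely many times. By variation of constants, on any fixed network the solution of $u'=\alpha(Au(\cdot-\tau)-u+f)$ with zero history satisfies
\begin{equation}\label{prop}
\|u(t)\|\le B\sup_{[0,t]}\|f\|,\qquad t\in[0,n].
\end{equation}
Choose $a=a(\tau)>0$ with $aq\le1/8$ for all the exponents $q$ that occur below. Set $\beta^*(\tau)=1+a/5<6/5$, and choose $j$ so that $T^a/4<G\le T^a$. Then
\begin{equation}\label{par}
B\le CT^{1/8},\qquad \frac{nT^{\beta-1}}{G}\le CT^{\beta-\beta^*}=o(1).
\end{equation}
After time $T$, we repeat $\mathcal C_j$ exactly $\lfloor T/n\rfloor$ times, and then take $\alpha=0$.

\emph{Step 2: freezing the network.} Consider one repetition, and shift its starting time to $0$. Let $x$ and $v$ be the positions and velocities at that time. The velocities are constant on $[-\tau,0]$. All norms and energies refer to $x$. Assume that $r_{ij}\le R$ and $E:=\E(v)\le E_0$.

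Let $\delta$ be the maximum of $|\ln(r_e(s)/r_e)|$ over all edges and over $s\in[-\tau,t]$. We argue as long as $\delta\le T^{-1/4}$, which is true at $t=0$ by \eqref{rho} and \eqref{E0}. Let $v^\flat(t)$ be the solution with the matrix frozen at $A(x)$, and let $\xi(t)=v(t)-v^\flat(t)$. By \eqref{prop} with $f=-Lv$, we have $\|v^\flat(t)-v\|\le B\|Lv\|$. By \eqref{prop} and Lemma \ref{static}(iii),
\[
\sup\|\xi\|\le B\delta\big(E^{1/2}+\sup\|\xi\|\big),\qquad\text{so that}\qquad\sup\|\xi\|\le B\delta E^{1/2}.
\]
Using \eqref{rho}, we obtain
\[
\delta\le Cn\sup_s\rho(v(s))\le B\big(R^{\beta-1}\|Lv\|+\delta E^{1/2}\big).
\]
The last term can be absorbed. Hence $\delta\le BT^{\beta-1}\|Lv\|\le BT^{\beta/2-1}=o(T^{-1/4})$. So the estimates hold on the whole cycle, and
\begin{equation}\label{err}
\|\xi(t)\|\le BT^{\beta/2-1}\|Lv\|=o(1)\|Lv\|,\qquad\|v(t)-v\|\le B\|Lv\|.
\end{equation}

\emph{Step 3: decay of the energy.} Split $v=v^s+v^f$ into its spectral parts with $\lambda\le1/G$ and with $\lambda>1/G$, and set
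\[
\Delta:=G\|Lv^s\|^2+\E(v^f).
\]
Then $\|Lv\|^2\le2\Delta$ and, by Lemma \ref{static}(i), $\Delta\ge cGT^{-\beta}E$. By \eqref{nest}, $\E(F(L)v)\le E-\frac34\Delta$. The final velocity is $v^+=F(L)v+\xi(n)$, so \eqref{err} gives
\[
\E(v^+)\le\E(F(L)v)+2\|Lv\|\,\|\xi(n)\|+2\|\xi(n)\|^2\le E-\big(\tfrac34-o(1)\big)\Delta.
\]

It remains to pass to the new configuration. Each $\psi_e$ changes by at most $C\psi_e\int_0^n|v_e(t)|r_e^{-1}dt$. By Young's inequality, the energy of $v^+$ changes by at most $Cn\sup_t\mathcal T(v(t))$, where
\[
\mathcal T(u):=\sum_e\frac{\psi_e|u_e|^3}{r_e}\le\rho(u)\E(u)\le C\E(u)^{3/2}.
\]
We have $\mathcal T(v^f)+\mathcal T(v(t)-v)\le BE^{1/2}\Delta$ by \eqref{err}. For the slow part, Lemma \ref{static}(i) and \eqref{E0} give $|v_e^s|\le C$. Then Lemma \ref{static}(ii) gives
\[
\mathcal T(v^s)=\sum_e\big(\psi_e|v_e^s|\big)^2\frac{|v^s_e|}{\psi_er_e}\le CR^{\beta-1}\|Lv^s\|^2\le C\,\frac{T^{\beta-1}}{G}\,\Delta.
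\]
By \eqref{par}, the change of energy is $o(1)\Delta$. Thus the energy at the start of the next repetition is at most $E-\Delta/2$.

\emph{Step 4: iteration.} Let $E_l$ and $\Delta_l$ refer to the $l$-th repetition. As long as $r_{ij}\le R$, we have $E_l\le E_0e^{-clGT^{-\beta}}$ and $\sum_l\Delta_l\le2E_0$. During the $l$-th repetition, by Lemma \ref{static}(i) and \eqref{err},
\begin{equation}\label{dv}
d_V(t)\le CT^{\beta/2}\big(E_l^{1/2}+B\Delta_l^{1/2}\big).
\end{equation}
There are at most $T$ repetitions. So the Cauchy-Schwarz inequality and \eqref{par} give
\[
\int d_V\,dt\le CnT^\beta/G+BT^{1/2}=o(T).
\]
Therefore $r_{ij}\le R$ at the start of every repetition. Claim (a) follows from \eqref{dv} and \eqref{E0}. The final energy is at most $E_0\exp(-cT^{\beta^*-\beta})$, which gives (b).
\end{proof}

\section{The case of large delays}
The cycles used above amplify errors by a power of $G$, and this limits the exponent. For large $\tau$, we use instead a periodic function that realizes a momentum method.

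Let $h=\tau/5$ and $\mu=1-\lambda$. A \emph{word} $(\theta_0,\theta_1,\dots)$, with all $\theta_n<1$, defines
\[
\alpha=-h^{-1}\ln(1-\theta_n)\ \text{ on }[2nh,(2n+1)h],\qquad\alpha=0\ \text{ elsewhere}.
\]
Starting from a constant history, the solution of \eqref{mode} has a constant value $y_n$ on $[(2n-1)h,2nh]$. During the $n$-th pulse the delayed value is $y_{n-2}$. Hence
\begin{equation}\label{rec}
y_{n+1}=(1-\theta_n)y_n+\theta_n\mu y_{n-2}.
\end{equation}
We say that the \emph{state} is $(a,b)$ if $(y_{n-2},y_{n-1},y_n)=(a,a,b)$, and we also use the variables $z=(v,w)=(b,b-a)$. Any word ending with $(0,\theta)$ leads to such a state. This last fact is also true for the velocities in \eqref{cs}.

\begin{lem}\label{mom}
There are absolute constants $\tau_0>1$ and $\gamma_0,c,C>0$ with the following property. For $\tau\ge\tau_0$ and $0<\gamma\le\gamma_0$, some word of $18$ letters, ending with $(0,\theta)$, defines an admissible function and acts on $z$ by a matrix $M(\lambda)$, where $M(0)$ multiplies $w$ by $1-\gamma$. Moreover, there are quadratic forms
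\begin{equation}\label{form}
Q_\lambda(v,w)=c_0\lambda v^2+\gamma vw+f_1(\lambda)(\lambda v)^2+f_2(\lambda)(\lambda v)w+f_3(\lambda)w^2
\end{equation}
such that, for $16\gamma^2\le\lambda\le2$,
\begin{equation}\label{lyap}
c(\lambda v^2+w^2)\le Q_\lambda(z)\le C(\lambda v^2+w^2),\qquad Q_\lambda(Mz)\le\big(1-c(\gamma+\lambda)\big)Q_\lambda(z).
\end{equation}
Here $f_3(0)\ge c$, while $c_0$, the functions $f_i$ and their Lipschitz constants on $[0,2]$ are bounded by $C$.
\end{lem}
\begin{proof}
The word $X_\theta=(0,\theta)$ maps $(a,b)$ to $(b,(1-\theta)b+\theta\mu a)$. For small $\varepsilon>0$, let
\[
Y_\theta=(1-\varepsilon,\ 1-\varepsilon^{-1},\ \theta,\ 1-\varepsilon,\ 0,\ 1-\varepsilon).
\]
Starting from $(a,b)$, its first three letters produce the values $\varepsilon b+(1-\varepsilon)\mu a$, then $b$, then $(1-\theta\lambda)b$. Continuing with \eqref{rec}, we see that the action of $Y_\theta$ is polynomial in $\varepsilon$ and $\lambda$, and that at $\varepsilon=0$ it equals
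\[
(a,b)\mapsto\big(\mu^2a,\ \mu(1-\theta\lambda)b\big).
\]

Our word consists of $Y_{1/2}$, $X_{1-\varepsilon}$, $Y_{-1}$, $X_{1-\varepsilon}$, $X_{-\omega}$, in this order. For $\varepsilon=0$ and $\omega=1$, it maps $(a,b)$ to $(s_1b,\,2s_1b-s_2a)$, where $s_1=\mu^4(1-\lambda/2)$ and $s_2=\mu^4(1-\lambda^2)$. In the variables $(v,w)$, this is the matrix
\[
M_0=\begin{pmatrix}2s_1-s_2&s_2\\ s_1-s_2&s_2\end{pmatrix},\qquad s_1-s_2=\mu^4\lambda\big(\lambda-\tfrac12\big).
\]
Its determinant is $s_1s_2=1-\frac{17}2\lambda+O(\lambda^2)$, and its eigenvalues are
\[
\mu^4\Big[1-\tfrac\lambda2\pm\sqrt{(1-\tfrac\lambda2)\lambda(\lambda-\tfrac12)}\Big].
\]
They have modulus less than $1$ for all $\lambda\in(0,2]$. Indeed, for $\lambda\le\frac12$ their squared modulus is $s_1s_2<1$. For $\frac12\le\lambda\le\frac32$, we have $\mu^4\le\frac1{16}$ and the bracket has modulus less than $2$. For $\lambda\ge\frac32$, we have $1-\frac\lambda2\le\frac14$ and the radicand is less than $\frac38\cdot\frac32=\frac9{16}$.

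At $\lambda=0$, every word fixes the constants. So the matrix of our word has the form
\[
M=\begin{pmatrix}1+\lambda p_{11}&p_{12}\\ \lambda p_{21}&p_{22}\end{pmatrix},
\]
with polynomials $p_{ij}(\lambda)$. We have $p_{22}(0)=\det M(0)=\omega D_\varepsilon$, where $D_\varepsilon\to1$ as $\varepsilon\to0$. Choose $\omega=(1-\gamma)/D_\varepsilon$. Then $p_{22}(0)=1-\gamma$, and the coefficients of $M$ tend to those of $M_0$ as $(\varepsilon,\gamma)\to0$. In particular, $p_{12}(0)\to1$ and $p_{21}(0)\to-\frac12$.

The form
\[
Q^1_\lambda(z):=\det(Mz,z)=-\lambda p_{21}v^2+(1+\lambda p_{11}-p_{22})vw+p_{12}w^2
\]
satisfies $Q^1_\lambda(Mz)=(\det M)\,Q^1_\lambda(z)$. Its middle coefficient is $\gamma+O(\lambda)$. So there is an absolute $\lambda_0>0$ such that, for small $\varepsilon,\gamma$ and $16\gamma^2\le\lambda\le\lambda_0$,
\[
Q^1_\lambda(z)\ge\tfrac14(\lambda v^2+w^2),\qquad0<\det M\le1-\gamma-\lambda.
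\]
On $[\lambda_0/2,2]$, the form $Q^2_\lambda(z):=\sum_{l\ge0}|M_0^lz|^2$ is smooth in $\lambda$, and $Q^2_\lambda(M_0z)=Q^2_\lambda(z)-|z|^2$. Hence $Q^2_\lambda(Mz)\le Q^2_\lambda(z)-\frac12|z|^2$ for small $\varepsilon,\gamma$.

Fix such an $\varepsilon$. Let $Q_\lambda=\zeta(\lambda)Q^1_\lambda+(1-\zeta(\lambda))Q^2_\lambda$, where $\zeta$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,\lambda_0/2]$ and vanishes on $[\lambda_0,2]$. Then \eqref{lyap} holds, and so does \eqref{form}, with $c_0=-p_{21}(0)$. Finally, $|\alpha|\le1$ as soon as $h\ge\max_n|\ln(1-\theta_n)|$, and this maximum is bounded by an absolute constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{stage} for $\tau\ge\tau_0$, with $\beta^*(\tau)=2$]
Let $\gamma=c_1T^{-\beta/2}$, with $c_1$ so small that the spectral gap is at least $16\gamma^2$ whenever $r_{ij}\le R$. After time $T$, we repeat the word of Lemma \ref{mom} exactly $\lfloor(T-\tau)/(36h)\rfloor$ times, and then take $\alpha=0$.

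\emph{Step 1: the Lyapunov functional.} For a configuration $x$ with $r_{ij}\le R$, and for $v,w\in(\R^d)^N$, define
\[
Q_x(v,w)=c_0\E(v)+\gamma\langle v-\bar v,w\rangle+\langle Lv,f_1(L)Lv\rangle+\langle Lv,f_2(L)w\rangle+\langle w,f_3(L)w\rangle.
\]
In an orthonormal eigenbasis of $L$, this is the sum of the forms $Q_\lambda$ over the positive eigenvalues, plus $f_3(0)\|\bar w\|^2$. So $Q_x(z)$ is comparable to $\E(v)+\|w\|^2$, and
\begin{equation}\label{frozen}
Q_x(M(L)z)\le Q_x(z)-c\big(\gamma Q_x(z)+\Delta\big),\qquad\text{where now }\Delta:=\|Lv\|^2+\E(w).
\end{equation}
If $x'$ is as in Lemma \ref{static}(iii), we claim that
\begin{equation}\label{stab}
|Q_{x'}(z)-Q_x(z)|\le C\delta\,Q_x(z).
\end{equation}
This is clear for the first term. The second term equals
\[
\frac{\gamma}{\sum_lm_l}\sum_{i,j}m_im_j(v_i-v_j)\cdot w_i.
\]
Its coefficients change by factors $e^{O(\delta)}$, and the sum of the absolute values of its terms is at most $C\gamma\|v-\bar v\|\|w\|\le C\E(v)^{1/2}\|w\|$.

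For the other terms, let $\mathsf D=\operatorname{diag}(m_i)$. By Lemma \ref{static}(iii), the vectors $\mathsf D^{1/2}w$ and $\mathsf D^{1/2}Lv$ change by at most $C\delta Q_x(z)^{1/2}$ in the Euclidean norm. The symmetric matrix $S=\mathsf D^{1/2}L\mathsf D^{-1/2}$ changes by $O(\delta)$. So does $f_i(S)$, by the standard inequality $|f(S')-f(S)|\le\operatorname{Lip}(f)|S'-S|$ for symmetric matrices in the Hilbert-Schmidt norm. This proves \eqref{stab}.

\emph{Step 2: one period.} Let $z_l=(v^l,w^l)$, $Q_l$ and $\Delta_l$ refer to the start of the $l$-th period and to the configuration at that time. Since $w^0=0$, \eqref{E0} gives $Q_0\le CE_0\le C\gamma^2$. We may assume $Q_l>0$, since otherwise the agents have and keep a common velocity.

Let $\rho_l$ be the supremum of $\max_e|v_e(t)|/r_e(t)$ over the $l$-th period. Let $\rho_{-1}\le C\gamma$ be the same supremum over $[T-\tau,T]$. Let $\delta_l$ be the largest deviation of any $\ln r_e$ from its value at the start of the $l$-th period, over this period and the preceding time $\tau$. Then
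\begin{equation}\label{del}
\delta_l\le C(\rho_{l-1}+\rho_l).
\end{equation}

Assume inductively that $Q_l\le2Q_0$ and $r_{ij}\le R$ at the start of each period up to the current one. Let $v^\flat(t)$ be the solution with the network frozen at the start of the period. Then $v^\flat(t)-v^l$ is obtained by applying bounded polynomials in $L$ to $Lv^l$ and $w^l$. During a pulse, only the constant values between pulses enter the delayed term. Applying Lemma \ref{static}(iii) to the $18$ pulses in turn, we get, as long as the deviation of the $\ln r_e$ is at most $1$,
\begin{equation}\label{per}
\E(v^\flat(t)-v^l)\le C\Delta_l,\qquad\|v(t)-v^\flat(t)\|\le C\min\{\delta_l,1\}\,Q_l^{1/2}.
\end{equation}
In particular, $\E(v(t))\le CQ_l\le C\gamma^2$. By \eqref{rho} and continuity, \eqref{per} holds on the whole period, with $\rho_l\le C\gamma$ and $\delta_l\le C\gamma$. Combining \eqref{frozen}, \eqref{stab} and \eqref{per}, we obtain
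\begin{equation}\label{log}
Q_{l+1}\le Q_l\exp\Big(C\delta_l-c\Big(\gamma+\frac{\Delta_l}{Q_l}\Big)\Big).
\end{equation}

\emph{Step 3: the network moves slowly compared with the dissipation.} Let $r_*=\gamma^{-1/4}$. We estimate $\rho(v^l)$ by the first bound in \eqref{rho} on the edges with $r_e\ge r_*$, and by the second bound on the other edges. Together with \eqref{per}, this gives
\[
\rho_l\le Cr_*^{\beta/2-1}\gamma+Cr_*\Delta_l^{1/2}+C\gamma^2.
\]
The first term is $o(\gamma)$, because $\beta<2$. For the second one,
\[
\Delta_l^{1/2}\le C\gamma\Big(\frac{\Delta_l}{Q_l}\Big)^{1/2}\le C\gamma^{1/2}\Big(\gamma+\frac{\Delta_l}{Q_l}\Big).
\]
Hence $\rho_l\le o(1)(\gamma+\Delta_l/Q_l)$. We insert this in \eqref{del} and multiply the inequalities \eqref{log}. The result is
\[
Q_{l+1}\le Q_0\exp\big(C\rho_{-1}-c\gamma(l+1)\big)\le2Q_0e^{-c\gamma(l+1)}.
\]
During the $l$-th period, $d_V(t)\le CT^{\beta/2}Q_l^{1/2}\le Ce^{-c\gamma l}$. Thus $\int d_V\,dt\le C/\gamma=o(T)$, and the induction closes. Claim (a) follows from $Q_l\le2Q_0\le Cd_V(0)^2$. Claim (b) follows from $d_V(2T)\le C\exp(-cT^{1-\beta/2})$.
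\end{proof}

\section{The asymptotic flocking result}
We need a quantitative form of the well-known stability of flocks under pure attraction. Let $D(t)$ be the diameter of the set $\{v_i(s):\,i=1,\dots,N,\ s\in[t-\tau,t]\}$.

\begin{lem}\label{capture}
Let $\alpha\equiv1$, $\tau>1$ and $N,d,\Lambda\le k$. The velocities remain in the convex hull of their values on $[-\tau,0]$. Moreover, if $R\ge1$, $d_X\le R$ on $[-\tau,0]$ and $D(0)\le cR^{-\beta N}$, then
\[
d_V(t)\le CD(0)\exp(-cR^{-\beta N}t),\qquad\forall t\ge0,
\]
where $c,C$ depend only on $\tau,\beta,k$.
\end{lem}
\begin{proof}
Each $v_i$ relaxes towards a convex combination of earlier velocities, which gives the first claim.

Suppose that $d_X\le2R$ on $[-\tau,2N\tau]$. Then $a_{ij}\ge\varepsilon:=cR^{-\beta}$ on every edge. Project the velocities onto a line, and rescale so that the convex hull of their values on $[-\tau,0]$ is $[0,1]$. After a reflection, we may assume $v_1(0)\ge1/2$. Then $v_1\ge c$ on $[0,2N\tau]$.

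For neighbours $i,j$ we have $v_i'(t)\ge-v_i(t)+\varepsilon v_j(t-\tau)$. By induction, $v_i\ge c\varepsilon^l$ on $[2l\tau,2N\tau]$ if $i$ is at graph distance $l$ from agent $1$. Therefore $D(2N\tau)\le(1-cR^{-\beta N})D(0)$.

Iterating, we get the stated decay as long as $d_X\le2R$. Up to that time, $\int d_V\,dt\le CR^{\beta N}D(0)<1$ if the constant in the hypothesis is small. So $d_X$ never reaches $2R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{flock}]
Let $\mathcal S_k$ be the set of all problems \eqref{cs}, \eqref{psi} with $N,d,\Lambda\le k$ and with initial data bounded by $k$. The set $\mathcal S_1$ is empty. We construct times $0=\sigma_1<\sigma_2<\dots$ and a piecewise constant $\alpha$, with values $\pm1$, satisfying the following property.

\smallskip
\noindent$(P_k)$ \emph{If $\alpha$ is continued by $1$ after $\sigma_k$, then every solution in $\mathcal S_k$ satisfies}
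\[
\sup_{t\ge\sigma_k}d_V(t)+\int_{\sigma_k}^\infty d_V\,dt\le2^{-k},\qquad d_V(\sigma_k+S)\le C_ke^{-c_kS}\quad\forall S\ge0,
\]
\emph{with positive constants $c_k,C_k$ that are uniform over $\mathcal S_k$.}
\smallskip

Suppose that $\alpha$ has been constructed on $[0,\sigma_k]$. Take $\alpha=1$ on $[\sigma_k,\sigma_k+S]$, with $S\ge\tau$ to be chosen. The solutions in $\mathcal S_{k+1}$ are uniformly bounded up to time $\sigma_k$. By Lemma \ref{capture}, at time $\sigma_k+S$ they satisfy $d_V\le V$ and $d_X\le CS$, with $V$ and $C$ independent of $S$. Their histories at that time are uniformly Lipschitz.

Let $T=S^{4/(2-\beta)}$, so that $T^{1-\beta/2}=S^2$, and let $\sigma_{k+1}=\sigma_k+S+2T$. For large $S$, we can use on $[\sigma_k+S,\sigma_{k+1}]$ the function given by Proposition \ref{stage}, with $k+1$ in place of $k$. On this interval,
\begin{align}
d_V&\le C_kT^2e^{-c_kS}&&\text{for the solutions in }\mathcal S_k,\label{old}\\
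d_X&\le T^4,\quad D(\sigma_{k+1})\le\exp(-T^\vartheta)&&\text{for the solutions in }\mathcal S_{k+1}.\label{new}
\end{align}
By Lemma \ref{bang}, we can replace this function by a switching function in such a way that \eqref{old} and \eqref{new} hold up to a factor $2$.

Recall that $T$ is a fixed power of $S$. If $S$ is large enough, \eqref{new} and Lemma \ref{capture} give $(P_{k+1})$, while \eqref{old} and $(P_k)$ give
\begin{equation}\label{sum}
\sup_{[\sigma_k,\sigma_{k+1}]}d_V+\int_{\sigma_k}^{\sigma_{k+1}}d_V\,dt\le2^{1-k}\qquad\text{for the solutions in }\mathcal S_k.
\end{equation}
This defines a switching function on $[0,\infty)$ that depends only on $\tau$ and $\beta$. Any given problem belongs to $\mathcal S_k$ for all large $k$. By \eqref{sum}, its solution satisfies $d_V(t)\to0$ and $\int_0^\infty d_V\,dt<\infty$. Hence $d_X$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{noflock}]
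Split the agents into two groups with at least two members each, and fix a unit vector $\mathbf n$. On $[-\tau,0]$, let the first group be at rest at the origin. Let the second group have position $(r_0+\tau+t)\mathbf n$ and velocity $\mathbf n$.

By uniqueness, each group stays together on the line $\R\mathbf n$. Let $V_1,V_2$ be the scalar velocities of the groups, and let $r(t)$ be their distance. Since $m_i\ge\psi(0)$, each function $u_l=V_l-V_l(0)$ solves \eqref{forced} with
\[
|f(t)|\le C\psi(r(t-\tau))\,|V_2(t-\tau)-V_1(t-\tau)|.
\]
As long as $|u_1|,|u_2|\le1/4$, we have $r(t-\tau)\ge r_0+t/2$, and so $|f(t)|\le C(r_0+t/2)^{-\beta}$. For $r_0\ge1$, Lemma \ref{noamp} gives $|u_l|\le Cr_0^{1-\beta}$. If $r_0$ is large, this is less than $1/4$, so the bounds hold for all times. Thus $d_V=V_2-V_1\ge1/2$.
\end{proof}

\end{document}
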